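\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\prox}{\mathbf{prox}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title[Surrogate Moreau Stationarity Beyond Weak Convexity]{The Evaluation Complexity of Surrogate Moreau Envelope Stationarity Beyond the Weak Convexity Threshold}
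\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent\textbf{Abstract.}
Pougkakiotis and Kalogerias measure stationarity in nonsmooth and nonconvex stochastic composite optimization by averaging the $G$-Lipschitz part of the objective over balls of radius $\mu$ in $\R^n$ and taking a Moreau envelope with parameter $\lambda$. Their theory requires $\lambda=O(\mu/(G\sqrt n))$, whereas a larger $\lambda$ gives a stronger certificate. We determine how far $\lambda$ can be increased. We count inexact function evaluations only, and assume that the accuracy and the oracle bias lie below explicit thresholds and that the initial gap is not too small. When the remaining parameters are polynomially bounded, polynomially many evaluations suffice if and only if $\lambda=O(\mu\sqrt{\log n}/(G\sqrt n))$.

Above this level we find the exact exponential rate. For unconstrained problems the complexity is $(\sec\theta)^{(1+o(1))n}$, where $G\mu\sin\theta=\frac12\lambda G^2\cos^2\theta+\beta$ and $\beta$ bounds the oscillation of the mean oracle error. When $\lambda=o(\mu/G)$, this is also the worst-case rate over all convex regularizers. The lower bound holds for all adaptive randomized methods. The matching method is efficient in evaluations, but not in arithmetic operations.\par}

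\section{Introduction}

Let $\xi$ be a random vector from whose law independent samples can be drawn. We consider the stochastic composite problem
\begin{equation}\label{eq:P}\tag{P}
\min_{x\in\R^n}\ f(x)+r(x),\qquad f(x)\triangleq\E\{F(x,\xi)\},
\end{equation}
through its smoothed surrogate
\[
\phi_\mu\triangleq f_\mu+r,\qquad f_\mu(x)\triangleq\E\{f(x+\mu U)\},
\]
where $\mu>0$ and $U$ is uniform on the Euclidean unit ball. The following conditions stand throughout.

\begin{assumption}\label{as:A}
An instance of \eqref{eq:P} has these properties.
\begin{itemize}
\item[\textbf{(A1)}] Each $F(x,\cdot)$ is integrable, and $F(\cdot,\xi)$ is $L(\xi)$-Lipschitz with $\E\{L^2(\xi)\}\le G^2$.
\item[\textbf{(A2)}] The function $r$ is known, closed, proper and convex. A point $x_0\in\dom r$ with $\phi_\mu(x_0)-\inf\phi_\mu\le\Phi$ is given.
\item[\textbf{(A3)}] Access to $F$ is through a measurable oracle $\tilde F=F+\delta$ with $|\delta(x,\xi)|\le\tilde\delta$. The values of $x\mapsto\E\{\delta(x,\xi)\}$ lie in an interval of length $\beta\in[0,2\tilde\delta]$.
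\end{itemize}
\end{assumption}

This is the setting of Pougkakiotis and Kalogerias \cite{PK}. The choice $\beta=0$ is their constant-mean condition (B1), and $\beta=2\tilde\delta$ allows arbitrary bounded errors. They call $x$ a surrogate $(\lambda,\mu,\epsilon)$-Moreau envelope stationary point if $\|\nabla e_\lambda\phi_\mu(x)\|\le\epsilon$. Here $\lambda<1/\rho$, where $\rho=cG\sqrt n/\mu$ is a weak convexity constant of $\phi_\mu$ and $c$ is absolute.

The parameter $\lambda$ decides what this condition certifies. The proximal point $\hat x$ of such an $x$ satisfies
\begin{equation}\label{eq:minorant}
\phi_\mu(y)\ge\phi_\mu(\hat x)-\epsilon\|y-\hat x\|-\frac1{2\lambda}\|y-\hat x\|^2\qquad\text{for all }y\in\R^n.
\end{equation}
For $\lambda<1/\rho$, every critical point of $\phi_\mu$ has this property, local maximizers included, and the curvature $1/\lambda$ grows with the dimension. For larger $\lambda$, inequality \eqref{eq:minorant} carries information that criticality alone does not. We ask how large $\lambda$ can be made, and at what cost.

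\subsection{Prior work and core contributions}

The use of the Moreau envelope to measure the progress of stochastic methods is due to Davis and Drusvyatskiy \cite{DD}, and the link between uniform smoothing and Goldstein stationarity to Lin, Zheng and Jordan \cite{LZJ}. Combining the two, \cite[Theorem 4.1]{PK} treats $\lambda=1/(2\rho)$ with $O(n^{3/2}\mu^{-1}\epsilon^{-4})$ sufficiently accurate evaluations. Variance reduction gives the power $\epsilon^{-3}$ for the gradient mapping of the surrogate \cite{CYH}. Optimal or nearly optimal rates for Goldstein-type criteria are now available for constrained and composite problems \cite{BK,LTY}, with lower bounds in \cite{K26,XY}. The comparison with the criterion of \cite{PK} in \cite[Appendix D]{LTY} keeps $\lambda<1/\rho$, and so does the lower bound for weakly convex functions in \cite{LP}.

The closest hardness results that we know are those of Kornowski and Shamir \cite{KS}; see also \cite{KPS}. Their Theorem 1 shows that approaching an approximately stationary point of an unsmoothed Lipschitz function takes $\exp(\Omega(n))$ queries. This bears on the extreme case in which $\lambda$ is a large multiple of $\mu/G$. Their Theorem 2 concerns translation-invariant procedures that estimate the gradient of a smooth approximation from $N$ nearby queries. It shows that the smoothness constant must be of order at least $\sqrt{n/\log N}$ when the outputs are polynomially bounded. The scale of our polynomial threshold thus already appears in \cite{KS}, for an estimation problem at prescribed points. That theorem does not apply to a method that is free to choose its output, and neither result identifies an exponential rate. We know of no earlier upper bound for $\lambda\gg1/\rho$ that improves on exhaustive search.

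We show that the number $N$ of evaluations is governed by the angle $\theta\in(0,\pi/2)$ that solves
\begin{equation}\label{eq:angle}
G\mu\sin\theta=\tfrac12\lambda G^2\cos^2\theta+\beta.
\end{equation}
We assume that $n$ is large, that $\Phi\ge2G\mu\sin\theta$, and that $\sqrt{2\beta/\lambda}<\epsilon<G\cos\theta$ with a fixed relative margin (Assumption \ref{as:B}). Theorems \ref{thm:lower} and \ref{thm:upper} give non-asymptotic bounds. When the other parameters are polynomially bounded in $n$, they have the following consequences, stated in terms of $K\triangleq\lambda G\sqrt n/\mu$. The range covered by \cite{PK} is $K<1/c$.
\begin{enumerate}
\item In the worst case over $r$, the complexity is polynomial if and only if $K=O(\sqrt{\log n})$.
\item If $r=0$ and $K\gg\sqrt{\log n}$, then $N=(\sec\theta)^{(1+o(1))n}$. For $\beta=0$ this reads
\[
N=\left(\frac{1+\sqrt{1+\lambda^2G^2/\mu^2}}{2}\right)^{(1+o(1))n/2}.
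\]
\item If $\sqrt{\log n}\ll K\ll\sqrt n$, then in the worst case over $r$,
\[
\log N=(1+o(1))\Big(1+\frac{2\beta}{\lambda G^2}\Big)^2\frac{K^2}{8}.
\]
Errors of constant mean therefore leave the rate unchanged, while a varying bias raises it.
\end{enumerate}
The same arguments give the rate $(1+R^2/\mu^2)^{n/2}$ for approximate local minimization of $\phi_\mu$ at radius $R$, when $\beta=0$ and the tolerance is at most $G\mu/\sqrt n$ (Theorem \ref{thm:local}).

Both bounds come from one picture. The average of $f$ over a ball is a $G$-Lipschitz function of the pair (centre, radius) in $\R^{n+1}$. About $\sec^n\theta$ evaluations reveal these averages on a cone with vertex $(x,0)$ and half-angle $\theta$. A pair $(y,\mu)$ outside the cone is at distance $\|y-x\|\cos\theta-\mu\sin\theta$ from it. Equation \eqref{eq:angle} says that $G$ times this distance, plus $\beta$, is just dominated by $\|y-x\|^2/(2\lambda)$. For the lower bound, we scatter wide and shallow wells so that this estimate is tight at a typical point.

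Several ingredients are borrowed. Hiding wells in a flat function is classical \cite{NY}, and hiding structure inside the oracle error is used in \cite{JLGJ}. Reweighting one batch of queries to evaluate a Gaussian smoothing at nearby points comes from parallel convex optimization \cite{BJLLS,ReSQue}. Repeated inspection of a neighbourhood is the principle of \cite{CSY}, and our volume ratios are those of Shannon's sphere-packing argument \cite{Shannon}.

Sections \ref{sec:prelim} and \ref{sec:criteria} contain preliminaries and the termination criterion. The lower bound is proved in Section \ref{sec:lower} and the upper bound in Section \ref{sec:upper}. Section \ref{sec:consequences} draws consequences, and Section \ref{sec:conclusions} concludes.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm, $\B_v(x)$ for the closed ball of radius $v$ around $x$, $\B_v\triangleq\B_v(0)$, and $u_+\triangleq\max\{u,0\}$. The vectors $U,V$ are uniform on $\B_1$, the vector $W$ is uniform on the unit sphere, and the three are independent. For a function $g$ on $\R^n$ and $m\ge1$, we set
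\[
\sigma\triangleq n^{-1/2},\qquad g_m(z)\triangleq\E\{g(z+mU)\},\qquad Z_m\triangleq U+\sqrt{m^2-1}\,V.
\]
The regularizer is never averaged, so $\phi_1$ means $f_1+r$. The Moreau envelope $e_\lambda g(x)$ is the infimum of $g(y)+\|y-x\|^2/(2\lambda)$ over $y$, and $\prox_{\lambda g}(x)$ is the set of minimizers. A $\gamma$-net of a set is a subset that comes within distance $\gamma$ of each of its points. Every subset of a ball of radius $v$ has a $\gamma$-net of size at most $(1+2v/\gamma)^n$, and we only use nets that obey this bound. Finally, for $\vartheta\in(0,\pi/2)$,
\begin{equation}\label{eq:I}
I(\vartheta)\triangleq n\log\sec\vartheta,\qquad\text{so that}\qquad n\sin^2\vartheta\le2I(\vartheta)\le n\tan^2\vartheta.
\end{equation}

\section{Preliminaries}\label{sec:prelim}

\subsection{Averages of Lipschitz functions over balls}

We assume $n\ge18$ and use three standard facts about the sphere \cite{Ball,Ledoux}. A $1$-Lipschitz function of $W$ has variance at most $1/(n-1)$. For a unit vector $e$ and $\tau\ge0$, we have $\PP(e^\top W>\tau)\le\exp(-n\tau^2/2)$. The density of $e^\top W$ is at most $\sqrt{n/(2\pi)}$. We also use $\PP(\|U\|\le v)=v^n$ for $v\in[0,1]$, which gives $\E\|U\|^j=n/(n+j)$.

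\begin{lemma}\label{lem:balls}
Let $g$ be $1$-Lipschitz, let $z,z'\in\R^n$, and let $m,m'\ge1$. Then:
\begin{itemize}
\item[(a)] the standard deviation of $g(z+mU)$ is at most $2m\sigma$;
\item[(b)] $|g_m(z)-g_{m'}(z')|\le\big(\|z-z'\|^2+(m-m')^2\big)^{1/2}$;
\item[(c)] $|\E\{g(z+Z_m)\}-g_m(z)|\le3\sigma$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Replacing $U$ by $U/\|U\|$ changes $g(z+mU)$ by at most $m(1-\|U\|)$, whose $L^2$ norm is at most $\sqrt2m/(n+1)$. The standard deviation is thus at most $\sqrt2m/(n+1)+m/\sqrt{n-1}\le2m\sigma$.

(b) The difference is at most $\E\|z-z'+(m-m')U\|$. Apply Jensen's inequality and $\E U=0$.

(c) By rotation invariance, $Z_m$ and $mU$ have the laws of $\|Z_m\|W$ and $m\|V\|W$. It therefore suffices to bound the mean of $\big|\|Z_m\|-m\|V\|\big|$. We have
\[
\|Z_m\|^2-m^2\|V\|^2=\|U\|^2-\|V\|^2+2\sqrt{m^2-1}\,U^\top V.
\]
Dividing by $\|Z_m\|+m\|V\|\ge m\|V\|$ gives
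\[
\big|\|Z_m\|-m\|V\|\big|\le\frac{(1-\|U\|^2)+(1-\|V\|^2)}{\|V\|}+\frac{2|U^\top V|}{\|V\|}.
\]
The mean of the right-hand side is at most $4/(n-1)+2\sigma\le3\sigma$.
\end{proof}

The next lemma projects the pair $(y,1)$ onto the cone described in the introduction.

\begin{lemma}\label{lem:cone}
Let $\vartheta\in(0,\pi/2)$ and $s\triangleq\|y-x\|\ge\tan\vartheta$. Put $D\triangleq s\cos\vartheta-\sin\vartheta$ and $m\triangleq1+D\sin\vartheta$. There is a point $z$ on the segment $[x,y]$ with $\|z-x\|=m\tan\vartheta$, and $|g_1(y)-g_m(z)|\le D$ for every $1$-Lipschitz $g$.
\end{lemma}

\begin{proof}
We have $s-m\tan\vartheta=D\sec\vartheta-D\sin\vartheta\tan\vartheta=D\cos\vartheta\ge0$. Hence $z$ exists, and $\|y-z\|^2+(m-1)^2=D^2$. Apply Lemma \ref{lem:balls}(b).
\end{proof}

\subsection{Methods and their cost}

A \emph{method} knows $r$, $x_0$ and all numerical parameters. It may draw samples of $\xi$, use internal randomness, and evaluate $\tilde F$ adaptively at any points of $\R^n$ with any of its samples. It returns a point of $\dom r$. The \emph{complexity} of a task, for a given $r$, is the least positive integer $N$ such that some method with at most $N$ evaluations succeeds with probability at least $2/3$ on every instance with that regularizer. No other computation is charged.

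\section{Termination criteria beyond the weak convexity threshold}\label{sec:criteria}

Since $\phi_\mu$ is closed, proper and bounded below, $\prox_{\lambda\phi_\mu}(x)$ is nonempty for every $\lambda>0$. If $e_\lambda\phi_\mu$ is differentiable at $x$, then the proximal point $\hat x$ is unique and $\nabla e_\lambda\phi_\mu(x)=(x-\hat x)/\lambda$. The following definition therefore agrees with \cite[Definition 3.1]{PK} when $\lambda<1/\rho$.

\begin{definition}\label{def:stat}
For $\lambda,\mu,\epsilon>0$, a point $x\in\dom r$ is \emph{$(\lambda,\mu,\epsilon)$-stationary} if $\|x-\hat x\|\le\lambda\epsilon$ for every $\hat x\in\prox_{\lambda\phi_\mu}(x)$. We write $N(r)$ for the complexity of finding such a point.
\end{definition}

Our results are unchanged if ``every'' is replaced by ``some'', because the lower bound excludes all nearby proximal points. For $\beta<G\mu$, equation \eqref{eq:angle} has exactly one solution $\theta\in(0,\pi/2)$, by monotonicity.

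\begin{assumption}\label{as:B}
We have $\beta<G\mu$ and, for a fixed $\alpha\in(0,1)$ and the solution $\theta$ of \eqref{eq:angle},
\[
2\beta\le(1-\alpha)\lambda\epsilon^2,\qquad\epsilon\le(1-\alpha)G\cos\theta,\qquad\Phi\ge2G\mu\sin\theta.
\]
\end{assumption}

\begin{remark}
The first inequality keeps the bias below the proximal penalty at distance $\lambda\epsilon$, and is vacuous for $\beta=0$. The second excludes very low accuracy; for $r=0$ and $\epsilon\ge G$, every point is stationary. For example, Assumption \ref{as:B} holds with $\alpha=1/3$ whenever $\beta=0$, $\lambda\le\mu/G$, $\epsilon\le G/2$ and $\Phi\ge2G\mu$.
\end{remark}

\emph{In all lemmas and proofs below we take $G=\mu=1$.} This loses nothing. Measuring $x$ in units of $\mu$ and values in units of $G\mu$ replaces $\lambda$ by $\lambda G/\mu$ and $\epsilon$ by $\epsilon/G$, divides $\beta,\tilde\delta,\Phi$ by $G\mu$, and preserves $\theta$. In these units, put
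\begin{equation}\label{eq:tp}
t\triangleq\lambda\cos\theta,\qquad p\triangleq\frac{t^2}{2\lambda}=\frac{t\cos\theta}2.
\end{equation}
Then \eqref{eq:angle} reads $\sin\theta=p+\beta$, and Assumption \ref{as:B} gives
\begin{equation}\label{eq:window}
\beta\le(1-\alpha)p,\qquad\tfrac12\sin\theta\le p\le\sin\theta,\qquad\tan\theta\le t\le2\tan\theta,\qquad\lambda\epsilon\le(1-\alpha)t.
\end{equation}

\section{A lower bound for \eqref{eq:P}}\label{sec:lower}

One hidden well would not be enough, since a method could return a point far away from it. We need wells that attract the proximal map from most points of space and yet occupy a very small fraction of it.

\subsection{Technical results}

In Lemmas \ref{lem:field} and \ref{lem:hide}, the numbers $\theta\in(0,\pi/2)$ and $t\in[\tan\theta,2\tan\theta]$ are arbitrary. Put
\[
S\triangleq\cot\theta+t,\qquad k\triangleq\sqrt n\sin\theta,
\]
and note that
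\begin{equation}\label{eq:Scos}
S\cos\theta=\csc\theta-\sin\theta+t\cos\theta\in[\csc\theta,\ \csc\theta+\sin\theta].
\end{equation}
Let $\mathcal C$ be a homogeneous Poisson process in $\R^n$ with an average of $9$ points in a ball of radius $S$. Let $d(w)$ be the distance from $w$ to $\mathcal C$. Almost surely $d$ is finite and $1$-Lipschitz, and
\begin{equation}\label{eq:hit}
\PP(d(w)\le v)\le9(v/S)^n\qquad\text{for all }w\in\R^n,\ v\ge0.
\end{equation}
Let $\mathcal X$ be either $\R^n$ or a closed ball of radius at least $4\sqrt n\,t$, and let $r$ be its indicator function. The averages $d_m$ are taken with $\mathcal C$ fixed.

\begin{lemma}\label{lem:field}
Let $k\ge13$ and fix $x\in\mathcal X$. With probability at least $0.85$, both of the following hold.
\begin{itemize}
\item[(a)] For all $m\in[1,1+\sin\theta]$ and all $z$ with $\|z-x\|\le m\tan\theta$,
\[
d_m(z)\ge\min\left\{\frac{Sm}{\sqrt{m^2+\|z-x\|^2}},\ \csc\theta+2\sin\theta\right\}-14\sigma.
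\]
\item[(b)] Some $y^*\in\mathcal X$ satisfies $\|y^*-x\|\le t$ and $d_1(y^*)\le\csc\theta$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $v_i\triangleq\csc\theta+i\sigma$ and $m_j\triangleq1+j\sigma$, for integers $0\le i\le2k$ and $0\le j\le k+1$. By \eqref{eq:hit}, the set
\[
H_{ij}\triangleq\big\{w\in\B_{m_jS/v_i}(x)\ :\ d(w)\le v_ie^{-k/n}\big\}
\]
has expected volume at most $9e^{-k}\vol\B_{m_j}$. By Markov's inequality, $\vol H_{ij}\le\frac14\vol\B_{m_j}$ for all $i,j$, except with probability at most $36(2k+1)(k+2)e^{-k}\le0.1$. Assume that these volume bounds hold.

Given $(z,m)$, let $v$ be the minimum in the statement. By \eqref{eq:Scos}, $v\in[\csc\theta,\csc\theta+2k\sigma]$. Choose $i,j$ with $v-\sigma\le v_i\le v$ and $m\le m_j\le m+\sigma$. The half of $\B_{m_j}(z)$ that faces $x$ lies within distance
\[
\sqrt{m_j^2+\|z-x\|^2}\le m_jS/v_i
\]
of $x$. Hence $d(z+m_jU)>v_ie^{-k/n}$ with probability at least $\frac12-\frac14$ over $U$. Chebyshev's inequality and Lemma \ref{lem:balls}(a) give
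\[
d_{m_j}(z)\ge v_ie^{-k/n}-4m_j\sigma\ge v_i-3\sigma-9\sigma.
\]
Here we used $v_ik/n=v_i\sigma\sin\theta\le3\sigma$ and $m_j\le2+\sigma\le2+1/13$. Replacing $v_i$ by $v$ and $m_j$ by $m$ costs at most $2\sigma$.

(b) Call a unit vector $u$ admissible if $x+tu\in\mathcal X$. We claim that at least one third of all directions are admissible. It suffices to treat $\mathcal X=\B_{\bar R}$ with $\bar R\ge4\sqrt n\,t$. If $u^\top x\le-t\|x\|/\bar R$, then
\[
\|x+tu\|^2\le\|x\|^2-2t^2\|x\|/\bar R+t^2\le\bar R^2,
\]
by convexity of the middle expression in $\|x\|\in[0,\bar R]$. Such directions have probability at least $\frac12-\sqrt{n/(2\pi)}\,t/\bar R\ge\frac13$, as claimed.

With probability at least $1-e^{-3}\ge0.95$, there is therefore a point $w\in\mathcal C\cap\B_S(x)$ whose direction from $x$ is admissible. Let $y^*\triangleq x+(t/S)(w-x)$. Then $y^*\in\mathcal X$, $\|y^*-x\|\le t$ and $\|y^*-w\|\le\cot\theta$. Consequently,
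\[
d_1(y^*)\le\E\|y^*-w+U\|\le\sqrt{\cot^2\theta+1}=\csc\theta.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:hide}
Let $k\ge13$. Suppose that each realization of $\mathcal C$ defines an instance whose oracle does not depend on $\xi$ and equals a fixed constant wherever $d>S\cos\theta+6\sigma$. If a method makes at most $\exp(I(\theta)-6k)/90$ evaluations, then there is a realization on which its output $x$ has properties \textup{(a)} and \textup{(b)} of Lemma \ref{lem:field} with probability at least $3/4$.
\end{lemma}

\begin{proof}
Fix the randomness of the method, and run it against the constant oracle. Its queries and its output $x$ then do not depend on $\mathcal C$. By \eqref{eq:Scos} and \eqref{eq:hit}, each query $w$ satisfies
\[
\PP\big(d(w)\le S\cos\theta+6\sigma\big)\le9\cos^n\theta\,(1+6\sigma\sin\theta)^n\le9e^{-I(\theta)+6k}.
\]
So with probability at least $0.9$, the run against the true oracle is the same. Intersect this event with that of Lemma \ref{lem:field}, average over the randomness of the method, and apply Fubini's theorem.
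\end{proof}

For a parameter $p\ge0$, the hard function is
\begin{equation}\label{eq:hard}
f(w)\triangleq-h(a-d(w)),\qquad a\triangleq\csc\theta+p+6\sigma,\qquad h(u)\triangleq\min\{u_+,\ p+6\sigma\}.
\end{equation}
It is $1$-Lipschitz, with values in $[-p-6\sigma,0]$. Since $h$ is $1$-Lipschitz, Lemma \ref{lem:balls}(a) gives
\begin{equation}\label{eq:transfer}
\big|f_1(y)+h(a-d_1(y))\big|\le2\sigma\qquad\text{for all }y.
\end{equation}

\begin{lemma}\label{lem:jump}
Let Assumption \ref{as:B} hold, let $t,p$ be given by \eqref{eq:tp}, and let $k\ge160/\alpha^2$. If $x$ has properties \textup{(a)} and \textup{(b)} of Lemma \ref{lem:field}, then for the function \eqref{eq:hard}, no point of $\prox_{\lambda\phi_1}(x)$ is within distance $\lambda\epsilon$ of $x$.
\end{lemma}

\begin{proof}
Let $\psi(y)\triangleq f_1(y)+\|y-x\|^2/(2\lambda)$. By (b) and \eqref{eq:transfer}, the feasible point $y^*$ satisfies
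\[
\psi(y^*)\le-(p+6\sigma)+2\sigma+p=-4\sigma.
\]
Now let $s\triangleq\|y-x\|\le(1-\alpha)t$. We claim that
\begin{equation}\label{eq:margin}
d_1(y)+\frac{s^2}{2\lambda}\ge\csc\theta+p+\frac{\alpha^2p}4-14\sigma.
\end{equation}
By \eqref{eq:Scos} and $\cos\theta=t/\lambda$, every real $u$ satisfies
\begin{equation}\label{eq:square}
S\cos\theta-(u\cos\theta-\sin\theta)+\frac{u^2}{2\lambda}=\csc\theta+p+\frac{(t-u)^2}{2\lambda}.
\end{equation}

\noindent\textbf{Case 1: $s\ge\tan\theta$.} Take $D,m,z$ from Lemma \ref{lem:cone} with $\vartheta=\theta$. As $s\le2\tan\theta$, we have $D\le\sin\theta$, so (a) applies. It yields $d_1(y)\ge d_m(z)-D\ge S\cos\theta-D-14\sigma$. Now use \eqref{eq:square} with $u=s$, and $(t-s)^2/(2\lambda)\ge\alpha^2p$.

\noindent\textbf{Case 2: $s<\tan\theta$.} Apply (a) with $(z,m)=(y,1)$. If the minimum there is its second entry, then \eqref{eq:margin} follows from $\sin\theta\ge p$. For the first entry, consider
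\[
\chi(u)\triangleq S(1+u)^{-1/2}+\frac u{2\lambda},\qquad0\le u\le\tan^2\theta.
\]
This function is nonincreasing. Indeed, $2\lambda\chi'(u)\le1-\lambda S\cos^3\theta=1-2pS\cos\theta\le0$, by \eqref{eq:window} and \eqref{eq:Scos}. Hence \eqref{eq:square} gives
\[
\chi(s^2)\ge\chi(\tan^2\theta)=\csc\theta+p+p\Big(1-\frac{\tan\theta}t\Big)^2.
\]
Since $1-(\tan\theta)/t=(p-\beta)/(2p)\ge\alpha/2$, the claim follows.

Finally, $\alpha^2p/4\ge\alpha^2k\sigma/8\ge20\sigma$, so \eqref{eq:margin} implies $a-d_1(y)\le s^2/(2\lambda)$. By \eqref{eq:transfer}, $\psi(y)\ge-2\sigma>\psi(y^*)$. This covers all of $\B_{\lambda\epsilon}(x)$, by \eqref{eq:window}.
\end{proof}

\subsection{Complexity analysis}

\begin{theorem}\label{thm:lower}
There is a constant $C$, depending only on $\alpha$, with the following property. Let Assumption \ref{as:B} hold and let $n\ge C$. If $r=0$, or if $r$ is the indicator function of a closed ball of radius at least $4\sqrt n\,\lambda G$, then
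\[
\log N(r)\ge I(\theta)-9\sqrt{I(\theta)}-C.
\]
\end{theorem}

\begin{proof}
Let $k_0\triangleq160/\alpha^2$ and $C\triangleq2k_0^2$. If $k<k_0$, then $\sin^2\theta\le1/2$ and $I(\theta)\le k^2\le C$ by \eqref{eq:I}, so there is nothing to prove.

Suppose that $k\ge k_0$. Take $t,p$ from \eqref{eq:tp} and $f$ from \eqref{eq:hard}; the ball is large enough because $t\le\lambda$. Define
\[
F(w,\xi)\triangleq f(w),\qquad\tilde F(w,\xi)\triangleq\min\{f(w)+\beta/2,\ -\beta/2\}.
\]
As $f\le0$, the oracle error lies in $[-\beta/2,\beta/2]$. Also $p+6\sigma\le2\sin\theta\le\Phi$. Assumption \ref{as:A} therefore holds for any fixed feasible $x_0$.

By \eqref{eq:Scos}, $a-\beta=S\cos\theta+6\sigma$. Wherever $d$ exceeds this number, we have $f\ge-\beta$ and so $\tilde F=-\beta/2$. Lemmas \ref{lem:hide} and \ref{lem:jump} show that every method with at most $\exp(I(\theta)-6k)/90$ evaluations fails on some instance with probability at least $3/4$. It remains to use $6k\le9\sqrt{I(\theta)}$, which follows from \eqref{eq:I}.
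\end{proof}

\begin{remark}
The hard instances are deterministic, and their oracle is exact when $\beta=0$. In a failing run the oracle is constant near every query, so derivatives of $\tilde F$ would not help. The case of a ball shows that the compactness condition (B2) of \cite{PK} does not remove the obstruction.
\end{remark}

\section{A matching inexact zeroth-order method for \eqref{eq:P}}\label{sec:upper}

The method inspects many candidate moves with shared batches of evaluations. Fix an angle $\vartheta\in(0,\pi/2)$, a tolerance $\gamma\in(0,1]$, and an integer $Q\ge n$ with $Q\gamma\ge\Phi+\beta$. A \emph{menu} at $x\in\dom r$ is a finite set $\mathcal M(x)$ of triples $(\bar x,m,z)$, consisting of an anchor $\bar x$, a radius $m\ge1$ and a point $z\in\dom r$, such that
\begin{equation}\label{eq:menu}
\|z-\bar x\|\le m\tan\vartheta,\qquad\sqrt{m^2-1}\le2m\sin\vartheta,\qquad\|z-x\|+3m+2\tilde\delta\le Q\gamma.
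\end{equation}
We allow at most $Q$ pairs $(\bar x,m)$, with at most $Q^n$ points $z$ for each pair. We require $m=1$ unless $r=0$. A triple stands for the move to $z+\sqrt{m^2-1}\,V$, which is deterministic when $m=1$.

Let $q_m$ be the density of $Z_m$, and set
\[
\ell\triangleq\log(10Q),\quad\tau\triangleq\sqrt{2\ell/n},\quad\zeta\triangleq\tau^2+4\tau\sin\vartheta,\quad M\triangleq\exp\big(I(\vartheta)+16\sqrt{\ell I(\vartheta)}+4\ell\big).
\]
To a triple we attach a sampling ball, which does not depend on $z$, and a weight:
\[
\mathcal B\triangleq\B_{m\sec\vartheta\sqrt{1+2\zeta}}(\bar x),\qquad\omega(X)\triangleq\min\{M,\ \vol(\mathcal B)\,q_m(X-z)\}.
\]

\renewcommand{\thealgorithm}{Z-Inspect}
\begin{algorithm}[ht]
\caption{Zeroth-order inspection with shared inexact evaluations}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} $x_0$, $\vartheta$, $\gamma$, $Q$, and a rule $x\mapsto\mathcal M(x)$.
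\State Set $x\gets x_0$ and $J\gets\lceil8\log(400Q^{n+2})\rceil$.
\For{$i=1,\dots,20Q$}
\For{each pair $(\bar x,m)$ that occurs in $\mathcal M(x)$}
\State Draw $J$ groups of $\lceil16MQ^2\rceil$ independent $(X,U,\xi)$, with $X$ uniform on $\mathcal B$.
\State For each draw, evaluate $Y=\tilde F(X,\xi)-\tilde F(x+U,\xi)$.
\State For each $z$, set $\hat\Delta=r(z)-r(x)+{}$(median of the group means of $\omega(X)Y$).
\EndFor
\State If all triples have $\hat\Delta>-2\gamma$, \Return $x$.
\State Otherwise pick a triple with $\hat\Delta\le-2\gamma$, draw $V$, and set $x\gets z+\sqrt{m^2-1}\,V$.
\EndFor
\State \Return $x$.
\end{algorithmic}
\end{algorithm}

\subsection{Technical results}

\begin{lemma}\label{lem:weight}
For every triple that satisfies \eqref{eq:menu}, and $X$ uniform on $\mathcal B$, we have $1-5e^{-\ell}\le\E\{\omega(X)\}\le1$.
\end{lemma}

\begin{proof}
The upper bound holds because $q_m$ is a density. Except with probability at most $5e^{-\ell}$,
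\[
\|U\|^2,\|V\|^2\ge1-\tau^2,\qquad|U^\top V|\le\tau,\qquad Z_m^\top(z-\bar x)\le\tau\|Z_m\|\,\|z-\bar x\|.
\]
It suffices to show that, on this event, $z+Z_m\in\mathcal B$ and $\vol(\mathcal B)q_m(Z_m)\le M$.

Expanding the square and using \eqref{eq:menu} gives $m^2(1-\zeta)\le\|Z_m\|^2\le m^2(1+\zeta)$. We also have $\|Z_m\|\le\sqrt2m$ always. Hence
\[
\|z+Z_m-\bar x\|^2\le m^2\big(\tan^2\vartheta+1+\zeta+2\sqrt2\,\tau\tan\vartheta\big)\le m^2\sec^2\vartheta\,(1+2\zeta),
\]
which is the first assertion.

The density $q_m$ is log-concave, since convolution preserves log-concavity, and it is rotation invariant. It is thus radially nonincreasing, and $q_m(u)\le1/\vol\B_{\|u\|}$. One of the two summands of $Z_m$ is uniform on a ball of radius at least $m/\sqrt2$, so also $q_m\le1/\vol\B_{m/\sqrt2}$. Since $\max\{1-\zeta,\frac12\}\ge1/(1+2\zeta)$, we obtain
\[
\vol(\mathcal B)\,q_m(Z_m)\le\sec^n\vartheta\,(1+2\zeta)^n\le\exp(I(\vartheta)+2n\zeta).
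\]
Finally, $2n\zeta=4\ell+8\sqrt{2\ell n}\sin\vartheta\le4\ell+16\sqrt{\ell I(\vartheta)}$ by \eqref{eq:I}.
\end{proof}

\begin{lemma}\label{lem:alg}
Under Assumption \ref{as:A}, Algorithm \ref{alg} makes at most
\[
\exp\Big(I(\vartheta)+O\big(\sqrt{I(\vartheta)\log Q}+\log Q\big)\Big)
\]
evaluations, with an absolute implied constant. With probability at least $0.9$, its output satisfies
\begin{equation}\label{eq:cert}
\E\{f(z+Z_m)\}+r(z)>\phi_1(x)-\beta-3\gamma\qquad\text{for all }(\bar x,m,z)\in\mathcal M(x).
\end{equation}
If only $m=1$ is used, then on the same event $\phi_1(x)-\inf\phi_1\le\Phi+\beta$.
\end{lemma}

\begin{proof}
The number of evaluations is at most $40Q^2J\lceil16MQ^2\rceil=O(Q^6M)$.

Let $\tilde f(w)\triangleq\E\{\tilde F(w,\xi)\}$ and $\tilde\phi_1\triangleq\tilde f_1+r$. By (A3), a difference of two averages of $\tilde f$ is within $\beta$ of the corresponding difference for $f$. For a triple in the current menu, let
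\[
\Delta\triangleq\E\{\tilde f(z+Z_m)\}+r(z)-\tilde\phi_1(x).
\]
This is exactly the expected change in $\tilde\phi_1$ under the associated move.

We first show that the estimates are accurate. We have $\E\{Y\mid X\}=\tilde f(X)-\tilde f_1(x)$. If $X$ lies in the support of $z+Z_m$, then $|Y|\le L(\xi)(\|z-x\|+3m)+2\tilde\delta$, and so $\E\{Y^2\mid X\}\le Q^2\gamma^2$. The uniform law on $\mathcal B$, weighted by $\omega$, is dominated by the law of $z+Z_m$. By Lemma \ref{lem:weight}, it misses mass at most $5e^{-\ell}=1/(2Q)$. It follows that
\[
\big|\E\{\omega(X)Y\}+r(z)-r(x)-\Delta\big|\le\gamma/2,\qquad\E\{\omega(X)^2Y^2\}\le MQ^2\gamma^2.
\]
By Chebyshev's inequality, a group mean is within $\gamma/2$ of its expectation with probability at least $3/4$. Hoeffding's inequality then gives $\PP(|\hat\Delta-\Delta|>\gamma)\le e^{-J/8}$, conditionally on the earlier rounds. There are at most $20Q^{n+2}$ estimates, so all have error at most $\gamma$ with probability at least $0.95$.

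We next show that the algorithm stops early. Call a round \emph{productive} if it ends with a move and all estimates up to that move have error at most $\gamma$. This is decided before $V$ is drawn, and the move then has $\Delta\le-\gamma$. Freeze the iterate at the first round that is not productive. Summing expected changes gives
\[
\gamma\,\E\{\text{number of productive rounds}\}\le\tilde\phi_1(x_0)-\inf\tilde\phi_1\le\Phi+\beta\le Q\gamma.
\]
Hence all $20Q$ rounds are productive with probability at most $0.05$.

With probability at least $0.9$, the algorithm therefore returns from inside the loop with accurate estimates. Then all triples have $\Delta>-3\gamma$, which implies \eqref{eq:cert}. If only $m=1$ is used, every move has decreased $\tilde\phi_1$, so $\phi_1(x)\le\phi_1(x_0)+\beta$.
\end{proof}

For a general regularizer, we place the anchors on its sublevel sets. Given $\bar s>0$, consider the nonempty sets among
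\[
\mathcal K_j\triangleq\{y\in\B_{\bar s}(x):r(y)\le r(x)+j\gamma\},\qquad j\in\mathbb Z,\quad|j|\le\lceil(\Phi+\beta+\bar s)/\gamma\rceil.
\]
Let $\bar x_j$ be the projection of $x$ onto the closed convex set $\mathcal K_j$. The \emph{composite menu} consists of the triples $(\bar x_j,1,z)$, with $z$ in a $\gamma$-net of $\mathcal K_j\cap\B_{\tan\vartheta}(\bar x_j)$. It is a menu for some $Q=O(n(1+\bar s+\Phi+\tilde\delta)/\gamma)$.

\begin{lemma}\label{lem:composite}
With the composite menu, on the event of Lemma \ref{lem:alg}, every $y\in\B_{\bar s}(x)$ satisfies
\[
\phi_1(y)>\phi_1(x)-(\|y-x\|-\tan\vartheta)_+-\beta-5\gamma.
\]
\end{lemma}

\begin{proof}
Let $s\triangleq\|y-x\|$. We may assume that $\phi_1(y)\le\phi_1(x)$. Then $|r(y)-r(x)|\le\Phi+\beta+\bar s$, so there is an index $j$ with $y\in\mathcal K_j$ and $r\le r(y)+\gamma$ on $\mathcal K_j$. Projections are nonexpansive, so $\|y-\bar x_j\|\le s$. The segment $[\bar x_j,y]\subseteq\mathcal K_j$ therefore contains a point of $\B_{\tan\vartheta}(\bar x_j)$ within distance $(s-\tan\vartheta)_+$ of $y$. A net point $z$ nearest to it satisfies $\phi_1(z)\le\phi_1(y)+(s-\tan\vartheta)_++2\gamma$. Now apply \eqref{eq:cert}.
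\end{proof}

\subsection{Convergence analysis}

In the original units, define
\[
\Lambda\triangleq\log\frac{n(\Phi+G\mu+\lambda G^2+\tilde\delta)}{\lambda\epsilon^2},\qquad\bar I\triangleq\frac n2\log\left(1+\Big(\frac{\lambda G}{2\mu}+\frac\beta{G\mu}\Big)^2\right).
\]

\begin{theorem}\label{thm:upper}
Let Assumption \ref{as:B} hold and let $n\ge1024$. For a constant $C$ depending only on $\alpha$:
\begin{itemize}
\item[(i)] $\log N(0)\le I(\theta)+C\sqrt{I(\theta)\Lambda}+C\Lambda$;
\item[(ii)] $\log N(r)\le\bar I+C\sqrt{\bar I\Lambda}+C\Lambda$ for every closed, proper and convex $r$.
\end{itemize}
Moreover, $\bar I\le\min\{2,\sec^2\theta\}\,I(\theta)$.
\end{theorem}

\begin{proof}
Take $\gamma\triangleq\alpha\lambda\epsilon^2\sigma/10$. Since $\lambda\epsilon^2\le2p\le2$, we have
\begin{equation}\label{eq:gamma}
5\gamma\le\sigma,\qquad\beta+5\gamma\le\lambda\epsilon^2/2.
\end{equation}
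Both menus below are valid for some $Q=O(n(1+\lambda+\Phi+\tilde\delta)/\gamma)$, so $\log Q=O(\Lambda)$. We work on the event of Lemma \ref{lem:alg}. Let $x$ be the output, let $y\in\prox_{\lambda\phi_1}(x)$, and put $s\triangleq\|y-x\|$. Then
\begin{equation}\label{eq:gain}
\frac{s^2}{2\lambda}\le\phi_1(x)-\phi_1(y),
\end{equation}
and we must show that $s\le\lambda\epsilon$.

\medskip\noindent\textbf{Part (i).} We have $\beta\le\frac12\sin\theta$ and $4\sigma\le\frac18$, so we may define $\vartheta$ by
\begin{equation}\label{eq:vartheta}
\sin\vartheta=\tfrac12\lambda\cos^2\vartheta+\beta+4\sigma.
\end{equation}
Let $m$ range over a uniform grid in $[1,\,1+\lambda\sin\vartheta\cos\vartheta]$ that contains both endpoints and has $\lceil\lambda/\gamma\rceil$ steps. Use the triples $(x,m,z)$, with $z$ in a $\gamma$-net of the ball of radius $\min\{\lambda,m\tan\vartheta\}$ around $x$. By \eqref{eq:vartheta}, $m\le1+2\sin\vartheta\tan\vartheta$. The second condition in \eqref{eq:menu} therefore follows from
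\[
\frac{m^2-1}{m^2}\le\frac{2(m-1)}m\le\frac{4\sin^2\vartheta}{\cos\vartheta+2\sin^2\vartheta}\le4\sin^2\vartheta.
\]

Since $\phi_1=f_1$ is $1$-Lipschitz, we have $s\le\lambda$; otherwise a small move of $y$ towards $x$ would decrease the proximal objective. Suppose that $s>\tan\vartheta$. Take the pair given by Lemma \ref{lem:cone}, round its radius up to the grid, and move its centre to the corresponding net. By Lemma \ref{lem:balls}(b) and (c), the resulting triple satisfies
\[
\E\{f(z+Z_m)\}\le f_1(y)+(s\cos\vartheta-\sin\vartheta)+2\gamma+3\sigma.
\]
Combining this with \eqref{eq:cert} and \eqref{eq:gamma}--\eqref{eq:vartheta} gives
\[
\frac{s^2}{2\lambda}<s\cos\vartheta-\sin\vartheta+\beta+4\sigma=s\cos\vartheta-\frac\lambda2\cos^2\vartheta.
\]
This says that $(s-\lambda\cos\vartheta)^2<0$, which is impossible. Hence $s\le\tan\vartheta$, and $y$ is within $\gamma$ of a net point with $m=1$. Now \eqref{eq:cert} and \eqref{eq:gain} give $s^2/(2\lambda)<\beta+4\gamma\le\lambda\epsilon^2/2$, as required.

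It remains to compare $I(\vartheta)$ with $I(\theta)$. Put $A\triangleq\sin\theta$ and $A'\triangleq\sin\vartheta$. Subtracting the two defining equations gives
\[
(A'-A)+\tfrac12\lambda(A'^2-A^2)=4\sigma,
\]
so both summands lie in $[0,4\sigma]$. Let $\kappa\triangleq(A'^2-A^2)/\cos^2\vartheta$. If $A'\le\frac12$, then $\kappa\le\frac43\cdot8\sigma A'$. If $A'>\frac12$, then $\frac12\lambda\cos^2\vartheta=A'-\beta-4\sigma\ge\frac18$, so $\kappa\le32\sigma\le64\sigma A'$. In both cases,
\[
I(\vartheta)-I(\theta)=\frac n2\log(1+\kappa)\le32\sqrt n\,A'\le32\big(\sqrt{2I(\theta)}+4\big).
\]
The count in Lemma \ref{lem:alg} now proves (i).

\medskip\noindent\textbf{Part (ii).} Let $u\triangleq\lambda/2+\beta$. Use the composite menu with $\tan\vartheta=u+\sigma$ and $\bar s=\lambda+\Phi+\beta$. By \eqref{eq:gain}, $s\le\sqrt{2\lambda(\Phi+\beta)}\le\bar s$. Lemma \ref{lem:composite} gives
\[
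\frac{s^2}{2\lambda}<(s-\tan\vartheta)_++\beta+5\gamma.
\]
If $s>\tan\vartheta$, the right-hand side is at most $s-\lambda/2\le s^2/(2\lambda)$, a contradiction. Thus the positive part vanishes, and $s\le\lambda\epsilon$ by \eqref{eq:gamma}. The bound on $N(r)$ follows from Lemma \ref{lem:alg} and
\[
I(\vartheta)-\bar I\le\frac n2\cdot\frac{2u\sigma+\sigma^2}{1+u^2}\le\sqrt{2\bar I}+\frac12,
\]
where we used \eqref{eq:I} for the angle $\arctan u$.

Finally, \eqref{eq:angle} gives $u\le\tan\theta\sec\theta$. The number $1+\tan^2\theta\sec^2\theta$ is at most $\sec^4\theta$, and by Bernoulli's inequality it is also at most $(1+\tan^2\theta)^{\sec^2\theta}$. This proves the last assertion.
\end{proof}

\begin{remark}
The nets have exponential size even when the number of evaluations is polynomial. The method also evaluates $\tilde F$ outside $\dom r$, and it uses more of $r$ than its proximity operator. Its role is to show that the leading term of Theorem \ref{thm:lower} cannot be raised, and we make no claim about its running time.
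\end{remark}

\section{Selected consequences}\label{sec:consequences}

\subsection{The largest tractable envelope parameter}

Let $N^*\triangleq\sup_rN(r)$, where $r$ ranges over the closed, proper and convex functions. Recall that $K=\lambda G\sqrt n/\mu$. Put $b\triangleq2\beta/(\lambda G^2)$, which lies in $[0,1)$ under Assumption \ref{as:B}.

\begin{corollary}
Let $n\to\infty$, and let the other parameters vary so that Assumption \ref{as:B} holds with a fixed $\alpha$ and $\Lambda=O(\log n)$.
\begin{itemize}
\item[(i)] Each of $N(0)$ and $N^*$ is polynomially bounded in $n$ if and only if $K=O(\sqrt{\log n})$.
\item[(ii)] If $K/\sqrt{\log n}\to\infty$, then $\log N(0)=(1+o(1))\,n\log\sec\theta$. For $\beta=0$, we have $\sec^2\theta=\frac12\big(1+\sqrt{1+K^2/n}\big)$.
\item[(iii)] If $K/\sqrt{\log n}\to\infty$ and $K/\sqrt n\to0$, then both $\log N(0)$ and $\log N^*$ equal $(1+o(1))(1+b)^2K^2/8$.
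\end{itemize}
\end{corollary}

\begin{proof}
In normalized units, $\lambda=K\sigma$ and $\sin\theta=\frac\lambda2(\cos^2\theta+b)$. Along any subsequence, $\theta\to0$ is thus equivalent to $\lambda\to0$, and in that case
\[
I(\theta)\sim\bar I\sim(1+b)^2K^2/8.
\]
In particular, along any subsequence, $I(\theta)=O(\log n)$ if and only if $K^2=O(\log n)$. The three asymptotic statements now follow from Theorems \ref{thm:lower} and \ref{thm:upper}. For $\beta=0$, equation \eqref{eq:angle} becomes $\sec^2\theta(\sec^2\theta-1)=\lambda^2/4$, which gives the formula in (ii).
\end{proof}

For example, the dimension-free choice $\lambda=\mu/G$, with $r=0$ and $\beta=0$, costs $\big((1+\sqrt2)/2\big)^{n/2+o(n)}$ evaluations.

\subsection{Local minimizers of the surrogate}

Call $x\in\dom r$ an \emph{$(R,\eta)$-local minimizer} if $\phi_\mu(x)\le\phi_\mu(y)+\eta$ for all $y\in\B_R(x)$; compare \cite{CSY}. Let $N_{\mathrm{loc}}(r)$ be the complexity of finding one. Here the worst-case leading term can be identified at every radius.

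\begin{theorem}\label{thm:local}
There is an absolute constant $C$ with the following property. Let $n\ge C$, $\beta=0$, $R>0$, $0<\eta\le G\mu/\sqrt n$ and $\Phi\ge6G\mu/\sqrt n$. Put
\[
I_R\triangleq\frac n2\log\Big(1+\frac{R^2}{\mu^2}\Big),\qquad\Lambda_R\triangleq\log\frac{n(\Phi+G\mu+GR+\tilde\delta)}\eta.
\]
Then
\[
I_R-9\sqrt{I_R}-C\ \le\ \log N_{\mathrm{loc}}(0)\ \le\ \sup_r\log N_{\mathrm{loc}}(r)\ \le\ I_R+C\sqrt{I_R\Lambda_R}+C\Lambda_R.
\]
\end{theorem}

\begin{proof}
For the upper bound, apply Lemmas \ref{lem:alg} and \ref{lem:composite} with $\tan\vartheta=\bar s=R$ and $\gamma=\eta/5$.

For the lower bound, use the Poisson process of Section \ref{sec:lower} with $t=\tan\theta=R$, so that $I(\theta)=I_R$. As in Theorem \ref{thm:lower}, we may assume that $k\ge40$. Take \eqref{eq:hard} with $p=0$ and an exact oracle. Then $a=S\cos\theta+6\sigma$, so Lemma \ref{lem:hide} applies.

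Suppose that $x$ has properties (a) and (b) of Lemma \ref{lem:field}. Since $S=\csc\theta\sec\theta\ge\csc\theta+\frac12\sin\theta$, property (a) gives $d_1(x)\ge\csc\theta+k\sigma/2-14\sigma\ge a$. By \eqref{eq:transfer}, $f_1(x)\ge-2\sigma$, whereas $f_1(y^*)\le-4\sigma$. As $\|y^*-x\|\le R$ and $\eta\le\sigma$, the point $x$ is not an $(R,\eta)$-local minimizer.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

Under Assumption \ref{as:B} and with polynomially bounded parameters, the envelope parameter in the criterion of \cite{PK} can exceed the weak convexity threshold by a factor of order $\sqrt{\log n}$ at a polynomial cost in evaluations, and by no more. Beyond that point, equation \eqref{eq:angle} gives the exact exponential rate for unconstrained problems, including the effect of a biased oracle. It also gives the worst-case composite rate when $\lambda=o(\mu/G)$.

Two questions are left open. For general regularizers and $\lambda$ of order $\mu/G$ or larger, our upper and lower rates differ by a factor of at most two, because the random moves that close the gap for $r=0$ need not be feasible. We also do not know whether the whole polynomial range can be reached in polynomial time.

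\end{document}
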